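# One-Pass Flow Sampling with the Variance of Threshold Sampling for Every Flow, at the Cost of One Sample

Claude

*Autonomous unpublished manuscript*

Abstract— **Threshold sampling of flow records gives unbiased, uncorrelated usage estimates and reports large flows exactly, but its sample size is random. Priority sampling fixes the sample size at $m$, and its total variance is known to be at most that of threshold sampling with $m-1$ expected samples. The same comparison fails for individual flows.**

**We give a one-pass algorithm for which it holds for every flow. For any $m\ge2$ and any fixed stream of positive sizes, the algorithm maintains $m$ records with unbiased, pairwise uncorrelated estimates. At all times, every fixed linear combination of the estimates has variance at most that of threshold sampling with $m-1$ expected samples. No uncorrelated scheme can guarantee this with a number larger than $m-1$. The algorithm holds at most $m+1$ records and uses $O(\log m)$ amortized real-arithmetic operations per flow.**

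**Samples can be reduced to a smaller capacity with the corresponding guarantee. Independent samples of disjoint sets of flows can also be merged. For $m\ge6$, the comparison holds with $m-5$ after any fixed pattern of merges, however deep.**

## I. Introduction

### A. Background

A measurement system receives flow records $i\in I=\{1,\dots,n\}$ with sizes $x_i>0$ and can keep only a few of them. Each retained record carries an estimate $\widehat x_i$ of its size, and $\widehat x_i=0$ for the others. A later query specifies real coefficients $f_i$, and $\sum_i f_ix_i$ is estimated by $\sum_i f_i\widehat x_i$. Coefficients in $\{0,1\}$ give the usage of a traffic class. Coefficients of both signs give differences, such as the imbalance between the two directions of a link. Throughout, sizes, arrival order and queries are fixed independently of the sampler's random choices.

The benchmark is *threshold sampling* [8]. It selects each flow independently with probability $p_z(x_i)=\min\{1,x_i/z\}$ and gives a selected flow the estimate $\max\{x_i,z\}$. The variance for flow $i$ is then $x_i(z-x_i)^+$, where $y^+=\max\{y,0\}$. For $0<k<n$, let $z_*(k)$ be the unique solution of

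$$\sum_{i\in I}p_z(x_i)=k .$$

This threshold minimizes the sum of the variances among unbiased schemes with $k$ expected samples [9].

To meet a hard limit, Duffield, Lund and Thorup [7] introduced what is now called *priority sampling*. It retains exactly $m$ records using storage for $m+1$. They proved that its estimates are unbiased and, for $m\ge2$, uncorrelated. They also conjectured a variance comparison with threshold sampling at a cost of about $2\sqrt m$ extra samples. For the total variance, Szegedy [12] showed that one extra sample is enough:

$$\sum_i \mathsf{Var}(\widehat x_i)\le\sum_i x_i\,(z_*(m-1)-x_i)^+ . \tag{1}$$

### B. Motivation

Inequality (1) controls an average over traffic classes [13]. A user is concerned with a particular query, and would like to have

$$\mathsf{Var}\Big(\sum_i f_i\widehat x_i\Big)\le\sum_i f_i^2\,x_i\,(z_*(m-1)-x_i)^+\qquad\text{for all } f\in\mathbb R^I. \tag{2}$$

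Under (2), the hard limit costs one sample whatever is asked.

Neither of the leading fixed-size schemes satisfies (2). Priority sampling can lose any flow, so it has positive variance on the large flows that threshold sampling reports exactly. The VarOpt scheme [3], [4] has optimal individual variances and nonpositive covariances. These covariances help with subset sums but add to the variance of differences, which can exceed (2) by a factor approaching 2.

The main difficulty is to attain (2) in one pass. The final threshold is unknown when records are discarded. Moreover, each discard has to be made without creating covariance, and the extra variance this requires must not accumulate along the stream.

### C. Contribution and Outline

Section II gives a one-pass algorithm that, for $m\ge2$, has the sample size, storage bound, unbiasedness and zero covariances of priority sampling. In addition it satisfies (1) *term by term* after every arrival, and hence satisfies (2).

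Section III treats downstream processing. Reducing the capacity preserves the guarantee. Merging independent samples of disjoint populations costs at most four further samples in total, regardless of the number of merges.

Section IV gives a variance estimator and shows that $m-1$ is optimal for uncorrelated schemes. Section V gives an implementation with $O(\log m)$ amortized cost per flow. Related work and conclusions are in Sections VI and VII, and the longer proofs are in Section VIII.

## II. Sampling & Uncorrelated Estimation

### A. Discarding One Record

The basic operation is a *race* among a finite set $P$ of at least two records, with scales $\theta_j>0$. Draw independent times $\rho_j$ with

$$\mathsf P[\rho_j>\rho]=\frac{\theta_j}{\theta_j+\rho},\qquad\rho\ge0,$$

and let $\rho^*=\min_j\rho_j$. The estimate of record $j$ is multiplied by

$$Y_j=\mathbf 1\{\rho_j>\rho^*\}\,(1+\rho^*/\theta_j).$$

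Almost surely, exactly one record is discarded.

The scales determine how the resulting variance is divided. Suppose that we are given *shares* $\lambda_j\in(0,1]$ with sum $\Lambda>2$, and *levels* $b_j>0$. Put $\bar b=\Lambda^{-1}\sum_j\lambda_jb_j$ and $\beta_j=b_j/\bar b$. The *balanced race* uses the scales

$$\theta_j=\frac{\Lambda\beta_j}{\Lambda-1+\beta_j}\quad\text{if }\lambda_j=1,\qquad\quad \theta_j=\frac{1+(\Lambda-1)\beta_j}{\Lambda\lambda_j}\quad\text{if }\lambda_j<1. \tag{3}$$

### B. Processing a New Flow

Fix $m\ge2$. The state consists of $m$ records and a nonrandom threshold $z$. Initially we store the first $m$ flows with $\widehat x_i=x_i$, and take $z=z_*(m-1)$ for these flows.

Let $H=\{i:x_i>z\}$ be the set of *heavy* flows seen so far, and let $L$ be the set of remaining, *light*, flows. All heavy flows are stored with their true sizes. The other $\kappa=m-\#H$ stored records form the *pool*. Initially $\kappa\ge2$, by the definition of $z_*(m-1)$.

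When a new flow, labeled $0$, arrives with size $x_0=x$, the new threshold $z'$ is defined by

$$(\kappa-1)\frac z{z'}+\sum_{l\in H\cup\{0\}}p_{z'}(x_l)=m-1. \tag{4}$$

The left side exceeds $m-1$ at $z'=z$ and decreases continuously and strictly to $0$. So $z'$ is unique and $\Delta=z'-z>0$. Since the first term is positive, at most $m-2$ flows have size at least $z'$. In particular, $\kappa\ge2$ is preserved.

The flows overtaken by the threshold are

$$D=\{l\in H\cup\{0\}:z<x_l<z'\}.$$

Give each pool record the share $\lambda_j=1$, and each $l\in D$ the share $\lambda_l=(z'-x_l)/\Delta\in(0,1)$. Set

$$M=\kappa-1+\sum_{l\in D}\lambda_l .$$

There are two cases.

*Large flow, $x>z$.* Store the new flow with estimate $x$. Run a race among the pool and $D$, with scales $\theta_j=1/\lambda_j$.

*Small flow, $x\le z$.* Let $A$ be the sum of the estimates in the pool, and put

$$B=\frac{A/z+\sum_{l\in D}\lambda_l}{M+1},\qquad c=x+(z-x)B. \tag{5}$$

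With probability $1-x/c$, discard the new flow. Otherwise store it with estimate $c$, and run the balanced race among the pool, $D$ and the new flow. In this race $\lambda_0=1$, and the levels are $b_j=\widehat x_j/z$ in the pool, $b_l=1$ on $D$, and $b_0=B$.

In both cases $z$ is then replaced by $z'$, and $m$ records remain. Only flows smaller than $z'$ have been affected, so the heavy flows are still stored exactly.

The rule (5) admits fewer flows when the pool estimates happen to be large, which is when a race adds the most variance. We will see that $B$ has mean at most $1$ under the distribution weighted by any light flow's estimate, while its ordinary mean is at most $M/(M+1)$. This gap pays for the new flow's part in the race.

### C. Unbiasedness and Variance

**Theorem 1:** Let $m\ge2$. After any $n\ge m$ flows, the algorithm holds exactly $m$ records, and its estimates satisfy:

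(i) $\mathsf E[\widehat x_i]=x_i$;

(ii) $\mathsf{Cov}(\widehat x_i,\widehat x_j)=0$ for $i\ne j$;

(iii) $\mathsf{Var}(\widehat x_i)\le x_i(z_*(m-1)-x_i)^+$, where $z_*$ refers to these $n$ flows.

Consequently (2) holds.

*Remarks:*

- The usage estimate for a class $J\subset I$ has variance at most $\sum_{i\in J}x_i(z_*(m-1)-x_i)^+$. The case $J=I$ is the bound in (1).
- Any positive weight can serve as the size. For example, using $\sqrt{1+x_i^2}$ covers the probability function proposed in [7] for estimating bytes and flow counts together. Other attributes are estimated by a suitable choice of $f$.

The proof has two ingredients. The first describes a single race.

**Theorem 2:** Consider a race on $P$.

(i) $\mathsf E[\prod_{j\in J}Y_j]=1$ for every proper subset $J$ of $P$.

(ii) For any shares $\lambda_j\in(0,1]$ with sum $\Lambda>2$,

$$\mathsf{Var}(Y_i)\le\frac{\sum_{j\ne i}\lambda_j^2\theta_j}{\theta_i(\Lambda-\lambda_i)(\Lambda-\lambda_i-1)} .$$

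(iii) In the balanced race, $b_i\mathsf{Var}(Y_i)\le\lambda_i\bar b/(\Lambda-2)$ for every $i\in P$.

The second ingredient is an invariant, stated with enough freedom to allow merging later. Let $\#I\ge m$. A *summary* of $I$ with capacity $m$ consists of a nonrandom $z>0$ and nonnegative random estimates, exactly $m$ of them nonzero, such that:

- **(S1)** $\mathsf E[\widehat x_i]=x_i$, and $\mathsf E[\widehat x_i\widehat x_j]=x_ix_j$ for $i\ne j$;
- **(S2)** $\mathsf E[\widehat x_i^2]\le x_i\max\{x_i,z\}$;
- **(S3)** the *slack* $\Phi=(\kappa-1)z-W$ is nonnegative, where $W=\sum_{i\in L}x_i$.

Here $H$, $L$ and $\kappa$ are defined from $z$ as before. By (S1) and (S2), heavy flows are estimated exactly. The definition of $\Phi$ is equivalent to

$$\sum_{i\in I}p_z(x_i)+\Phi/z=m-1. \tag{6}$$

Since $\#I\ge m$, this forces $L\neq\emptyset$. Thus $W>0$ and $\kappa\ge2$.

**Theorem 3:** Process a new flow as in Section II-B, starting from a summary with slack $\Phi$. Write $\widehat x_i'$ for the new estimates, and put $\widehat x_0=x$.

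(i) Let $C=\{i\in I\cup\{0\}:x_i\ge z'\}$. If $\#(J\cup C)\le m$, then $\prod_{i\in J}\widehat x_i'$ has conditional mean $\prod_{i\in J}\widehat x_i$ given the old state.

(ii) The result is a summary of $I\cup\{0\}$ with threshold $z'$ and the same slack $\Phi$.

PROOF OF THEOREM 1: The initial state is a summary with slack $0$. By Theorem 3, so is every later state. Equation (6) identifies its threshold as $z_*(m-1)$, and (S1) and (S2) give (i)–(iii). ∎

## III. Resampling and Merging

### A. Reducing the Capacity

To reduce a summary from capacity $m\ge3$ to $m-1$, insert a fictitious flow so large that it remains heavy, and then delete it. Such a size exists because (4) has a finite solution when $p_{z'}(x_0)$ is replaced by $1$. Deleting a heavy flow together with its slot changes neither $\kappa$ nor $W$. By Theorem 3, the result is a summary with unchanged slack.

### B. Merging Two Summaries

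Take independent summaries of disjoint populations, both with capacity $m$. Index them so that $z_1\le z_2$, and use the same subscripts for their other quantities.

The pool records of the first summary have random estimates, so we represent them by placeholders of nonrandom size. Doing this directly would let the ratio $\Phi/z$ grow with the depth of merging. We therefore first discard about half of the pool, which also removes about half of its slack. Put

$$u=\frac{\Phi_1}{\kappa_1},\qquad \zeta_s=u+(z_1-u)\frac{\kappa_1-1}{s-1}\quad(2\le s\le\kappa_1), \tag{7}$$

$$r=\lfloor\kappa_1/2\rfloor+1,\qquad\zeta=\max\{\zeta_r,\ (\kappa_1-1)z_1/r\}.$$

The merge uses fresh randomness and has three steps.

1. Reduce the first pool to $r$ records by successive balanced races within that pool. All shares are $1$, and the levels are the current estimates.
2. Insert the flows of $H_1$, and $r$ placeholder flows of size $\zeta$, into the second summary.
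3. Match the records from Step 1 with the placeholders, independently of Step 2. Multiply each record's estimate by $\widehat y/\zeta$, where $\widehat y$ is the estimate of its placeholder, and let it replace the placeholder.

A population with fewer than $m$ flows is kept in full, and is merged by inserting its flows. Unequal capacities are first equalized by reduction.

**Theorem 4:** Suppose that a sample with capacity $m\ge2$ of $n\ge m$ flows is produced by a fixed sequence of insertions, reductions and merges. Assume that each merge combines independent samples of disjoint populations. Then the estimates are unbiased and pairwise uncorrelated, and:

(i) if there are no merges, $\mathsf{Var}(\widehat x_i)\le x_i(z_*(m-1)-x_i)^+$ for all $i$;

(ii) for any pattern of merges, if $m\ge6$ then $\mathsf{Var}(\widehat x_i)\le x_i(z_*(m-5)-x_i)^+$ for all $i$.

Here $z_*$ refers to the entire population of $n$ flows.

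## IV. Properties of the Variance

### A. Estimating Variances and Products

Zero covariances allow the accuracy of a query to be estimated from the retained records alone, as in [7].

**Theorem 5:** (i) In the setting of Theorem 1 or 4, $\sum_if_i^2\,\widehat x_i(\widehat x_i-x_i)$ is a nonnegative unbiased estimator of $\mathsf{Var}(\sum_if_i\widehat x_i)$.

(ii) In the setting of Theorem 1, let $C_t$ be the set of flows $i\le t$ whose size is at least the threshold after $t$ flows. If

$$\#\big((J\cap\{1,\dots,t\})\cup C_t\big)\le m\qquad\text{for all } m<t\le n, \tag{8}$$

then $\mathsf E[\prod_{i\in J}\widehat x_i]=\prod_{i\in J}x_i$.

For priority sampling, the product identity holds whenever $\#J\le m$. The restriction (8) is the price of exactness on large flows, and it cannot be weakened. Any one-pass scheme with capacity $m$ that satisfies Theorem 1(i) and (iii) at time $t$ must retain all of $C_t$. If (8) fails at $t$, that scheme has already discarded a member of $J$.

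### B. Sharpness and Comparison with Other Schemes

In the next theorem, a scheme with capacity $m$ is any unbiased random vector of estimates with at most $m$ nonzero entries. It may be computed offline.

**Theorem 6:** Let $m\ge2$.

(i) Suppose that an uncorrelated scheme with capacity $m$ satisfies $\mathsf{Var}(\widehat x_i)\le x_i(z_*(k)-x_i)^+$ for each of $n>m$ unit flows. Then $k\le(m-1)n/(n-1)$. Thus no $k>m-1$ works for all $n$.

(ii) If some flow has size at least $z_*(m-1)$, then priority sampling violates (2) at every capacity smaller than $n$.

(iii) Take $x_1=x_2=1/2$ and $m-1$ further flows of size $1$. Every scheme with capacity $m$ and $\mathsf{Var}(\widehat x_i)\le x_i(z_*(m)-x_i)^+$ for all $i$, including VarOpt, has $\mathsf{Var}(\widehat x_1-\widehat x_2)=1$. The bound (2) for this query is $1/2+1/(m-1)$.

For $m\ge4$, part (iii) shows that (2) is in general incompatible with the individual variances of VarOpt at the same capacity.

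## V. Implementation and Complexity

A race changes every estimate in the pool, so a direct implementation can take order $m$ time per arrival. The scales (3) were chosen to avoid this. All surviving pool estimates undergo the same affine map, which can be stored implicitly, and the record to discard can be found with a heap.

**Theorem 7:** Assume that real arithmetic, including powers, and the generation of a uniform random number take unit time. The algorithm of Section II can process $n$ flows in $O(n\log m)$ time, holding at most $m+1$ records and $O(m)$ numbers. A merge takes $O(m\log m)$ time and $O(m)$ space.

## VI. Related Work

The starting point is priority sampling [7], [9], whose selection rule also appears in Ohlsson's sequential Poisson sampling [10]. The closest variance result is Szegedy's inequality (1). Daliri, Freire, Musco, Santos and Zhang [6] give a short proof of the per-flow bound $x_i\sum_{j\ne i}x_j/(m-1)$, with $x_i^2$ subtracted for flows outside the $m-1$ largest. By Theorem 6(ii), no refinement of the analysis of priority sampling can give (2). Our control of $B$ through the mean of an estimated total follows their way of controlling the random threshold.

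If all sizes are available in advance, (2) can be approached arbitrarily closely by a mixture of priority samplers. One applies (1) to rescaled sizes and uses convex separation. That argument gives neither a streaming algorithm nor a merge rule, and we do not use it.

VarOpt, due to Cohen, Duffield, Kaplan, Lund and Thorup [4], builds on Chao's procedure [3]. We take from [4] and [9] the use of a nonrandom moving threshold with a heap of heavy flows. VarOpt estimates the grand total exactly, satisfies Chernoff bounds, merges without loss, and has stronger guarantees for subset sums. What the present scheme adds is the bound for coefficients of arbitrary sign, together with zero covariances and the variance estimator that follows from them. The requirement that a guarantee survive arbitrary merging was formalized by Agarwal et al. [1].

A race is an instance of Rosén's Pareto order sampling [11] in which one record is omitted. Theorem 2(i) uses the conditioning argument of [7], developed for general ranks by Cohen and Kaplan [5] and for adaptive thresholds by Ting [14]. Martingale arguments for products of repeatedly renormalized estimates appear in Ahmed et al. [2]. The new elements here are the balanced scales (3), the admission rule (5), and the control of slack under merging.

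## VII. Summary and Conclusions

For a fixed stream and $m\ge2$, a hard limit of $m$ records can be met in one pass with uncorrelated estimates, while matching the variance of threshold sampling with $m-1$ expected samples on every linear query. The loss of one sample is optimal among uncorrelated schemes. Under merging of independent samples of disjoint populations, the total loss is at most five samples.

We do not know whether five is optimal. Our error bounds concern second moments only. Unlike priority sampling, the algorithm depends on arrival order, and we make no claim about coordinating samples across data sets.

## VIII. Proofs of Theorems

PROOF OF THEOREM 2: (i) Let $\sigma=\min_{j\notin J}\rho_j$. All members of $J$ survive exactly when their times exceed $\sigma$, and in that case $\rho^*=\sigma$. Given $\sigma$, this event has probability $\prod_{j\in J}(1+\sigma/\theta_j)^{-1}$, which cancels the product of the multipliers.

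(ii) Let $\sigma=\min_{j\ne i}\rho_j$. The same conditioning gives $\mathsf E[Y_i^2\mid\sigma]=1+\sigma/\theta_i$, so $\mathsf{Var}(Y_i)=\mathsf E[\sigma]/\theta_i$.

Put $\Lambda_i=\Lambda-\lambda_i>1$ and $T=\sum_{j\ne i}\lambda_j^2\theta_j$. By Cauchy–Schwarz and $\lambda_j^2\le\lambda_j$,

$$-\frac{d}{d\rho}\log\mathsf P[\sigma>\rho]=\sum_{j\ne i}\frac1{\theta_j+\rho}\ge\frac{\Lambda_i^2}{\sum_{j\ne i}\lambda_j^2(\theta_j+\rho)}\ge\frac{\Lambda_i^2}{T+\Lambda_i\rho}.$$

Hence $\mathsf P[\sigma>\rho]\le(1+\Lambda_i\rho/T)^{-\Lambda_i}$. Integrating gives $\mathsf E[\sigma]\le T/(\Lambda_i(\Lambda_i-1))$.

(iii) Let $w_j=(1+(\Lambda-1)\beta_j)/\Lambda$, so that $\sum_j\lambda_jw_j=\Lambda$. We have $\lambda_j\theta_j\le w_j$. For $\lambda_j<1$ this is an equality, and for $\lambda_j=1$ it follows from

$$(1+(\Lambda-1)\beta_j)(\Lambda-1+\beta_j)-\Lambda^2\beta_j=(\Lambda-1)(\beta_j-1)^2\ge0 .$$

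Therefore $T\le\Lambda-\lambda_iw_i$. Now drop the subscript $i$.

If $\lambda=1$, then $\Lambda-w=(\Lambda-1)(\Lambda+1-\beta)/\Lambda$ and $\beta/\theta=(\Lambda-1+\beta)/\Lambda$. By (ii),

$$\beta\,\mathsf{Var}(Y)\le\frac{\Lambda^2-(\beta-1)^2}{\Lambda^2(\Lambda-2)}\le\frac1{\Lambda-2}.$$

If $\lambda<1$, then $\beta/\theta=\lambda(\Lambda-1/w)/(\Lambda-1)$. Since $1/w+\lambda w\ge2\sqrt\lambda$,

$$(\Lambda-1/w)(\Lambda-\lambda w)\le(\Lambda-\sqrt\lambda)^2\le(\Lambda-\lambda)^2 .$$

So (ii) gives

$$\beta\,\mathsf{Var}(Y)\le\frac{\lambda(\Lambda-\lambda)}{(\Lambda-1)(\Lambda-\lambda-1)}\le\frac\lambda{\Lambda-2}.$$

The last step uses $(\Lambda-1)(\Lambda-\lambda-1)-(\Lambda-2)(\Lambda-\lambda)=1-\lambda\ge0$. In both cases, multiplying by $\bar b$ gives the claim. ∎

PROOF OF THEOREM 3: The quantities $z'$, $D$, $M$ and the shares on $D$ are nonrandom. Multiplying (4) by $z'$ and using $m=\kappa+\#H$ gives

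$$\min\{x,z'\}=(\kappa-1)\Delta+\sum_{l\in H}(z'-x_l)^+ .$$

When $x>z$, add $(z'-x)^+$ to both sides. We obtain

$$M\Delta=\begin{cases}z', & x>z,\\ x, & x\le z.\end{cases} \tag{9}$$

The shares in the race sum to $\Lambda=M+1=1+z'/\Delta$ for a large flow, and to $\Lambda=M+2$ for a small flow. In both cases $\Lambda>2$.

(i) Condition on the old state. If $J$ contains a flow that was already discarded, both products vanish. Otherwise, observe that the $m+1$ available records are the disjoint union of $C$ and the set $P$ designated for the race. Since $\#(J\cup C)\le m$, the set $J\cap P$ is a proper subset of $P$. By Theorem 2(i), the race preserves the mean of the product. The admission step also preserves it, because it changes only the estimate of flow $0$, and $(x/c)\,c=x$.

(ii) By (4), $\#C\le m-2$. So part (i) applies whenever $\#J\le2$, which proves (S1).

Next, $(\kappa-1)z/z'=\sum_{i\in L}p_{z'}(x_i)+\Phi/z'$. Hence (4) is equation (6) for the enlarged population, with the same $\Phi$. This proves (S3).

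Flows in $C$ are untouched. For (S2), it remains to show that $\mathsf E[(\widehat x_i')^2]\le x_iz'$ for all other flows.

*Large flow.* Put $y_i=\max\{x_i,z\}$, which equals $z'-\lambda_i\Delta$ for every participant. Theorem 2(ii) with $\theta_j=1/\lambda_j$, together with (9), gives conditionally on the old state

$$\mathsf E[Y_i^2]\le1+\frac{\lambda_i}{M-\lambda_i}=\frac{z'}{y_i}.$$

Since $\mathsf E[\widehat x_i^2]\le x_iy_i$, the bound follows.

*Small flow.* We have $A=\sum_{j\in L}\widehat x_j$. By (S1)–(S3), $\mathsf E[A]=W\le(\kappa-1)z$, and for $i\in L$,

$$\mathsf E[\widehat x_iA]\le x_iz+x_i(W-x_i)\le x_i\kappa z .$$

Therefore

$$\mathsf E[B]\le\frac M{M+1},\qquad\mathsf E[\widehat x_iB]\le x_i\quad(i\in L). \tag{10}$$

The function $\varphi(b)=b/(x+(z-x)b)$ is increasing and concave on $[0,\infty)$. It satisfies $\varphi(1)=1/z$ and, by (9),

$$\varphi\Big(\frac M{M+1}\Big)=\frac M{x+Mz}=\frac1{z'} .$$

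Apply Jensen's inequality and (10), first under the original distribution and then under the distribution with density $\widehat x_i/x_i$. This gives

$$\mathsf E[\varphi(B)]\le\frac1{z'},\qquad\mathsf E[\widehat x_i\varphi(B)]\le\frac{x_i}z\quad(i\in L). \tag{11}$$

In the balanced race, $\bar b=((M+1)B+B)/(M+2)=B$. Given the old state and admission, Theorem 2(iii) yields $b_j\mathsf{Var}(Y_j)\le\lambda_jB/M$. The admission probability $\pi=x/c$ satisfies $\pi B/M=\Delta\varphi(B)$. There are three kinds of flow to check.

For $i\in L$, the conditional second moment of $\widehat x_i'$ is at most $\widehat x_i^2+\widehat x_i\,z\Delta\varphi(B)$. This also holds if $i$ was already discarded. By (S2) and (11),

$$\mathsf E[(\widehat x_i')^2]\le x_iz+x_i\Delta=x_iz' .$$

For $l\in D$, the conditional second moment is at most $x_l^2(1+\lambda_l\Delta\varphi(B))$. By (11) and $x_l<z'$,

$$\mathsf E[(\widehat x_l')^2]\le x_l^2+\frac{x_l^2(z'-x_l)}{z'}\le x_lz' .$$

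For the new flow, $b_0=B$, so the conditional second moment is at most $\pi c^2(1+1/M)=xc(1+1/M)$. By (10) and (9),

$$\mathsf E[c]\le x+(z-x)\frac M{M+1}=\frac{Mz'}{M+1}.$$

Hence $\mathsf E[(\widehat x_0')^2]\le xz'$. ∎

PROOF OF THEOREM 4: Insertions and reductions preserve summaries and their slack, and they increase the threshold. Without merges the slack stays $0$, which proves (i).

We show that a merge produces a summary and preserves the inequality $\Phi\le4z$. Then (6) gives $\sum_ip_z(x_i)\ge m-5$. For $m\ge6$ this means $z\le z_*(m-5)$, and the theorem follows from (S1) and (S2).

*Step 1.* Each race has at least $r+1\ge3$ participants, so it preserves (S1). We claim that $\mathsf E[\widehat x_i^2]\le x_i\zeta_s$ for all $i\in L_1$ when $s$ pool records remain. This holds initially, since $\zeta_{\kappa_1}=z_1$.

Let $A$ be the current pool total. By Theorem 2(iii), the race from $s$ to $s-1$ records increases $\mathsf E[\widehat x_i^2]$ by at most

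$$\frac{\mathsf E[\widehat x_iA]}{s(s-2)}\le x_i\,\frac{\zeta_s+W_1}{s(s-2)}=x_i\,\frac{(\kappa_1-1)(z_1-u)}{(s-1)(s-2)}=x_i(\zeta_{s-1}-\zeta_s).$$

Here we used (7) and $W_1+u=(\kappa_1-1)(z_1-u)$. The claim follows.

We have $0\le u<z_1$ and $(\kappa_1-1)/2\le r-1\le\kappa_1/2$. Thus $\zeta_r\le2z_1-u$. Also $(r-1)\zeta_r=W_1+ru$, so

$$r\zeta_r-W_1=\zeta_r+ru\le2z_1+\Phi_1/2 .$$

By the definition of $\zeta$,

$$\zeta\le2z_1,\qquad r\zeta\ge(\kappa_1-1)z_1,\qquad0\le r\zeta-W_1\le\max\{2z_1+\Phi_1/2,\ \Phi_1\}. \tag{12}$$

*Step 2.* By Theorem 3, this step gives a summary with slack $\Phi_2$ and some threshold $z'\ge z_2$. By (6), $F(z')=m-1$ for the strictly decreasing function

$$F(v)=(\kappa_2-1)\frac{z_2}v+\sum_{l\in H_1\cup H_2}p_v(x_l)+r\,p_v(\zeta).$$

At $v=z_1+z_2$ we have $\zeta\le v$, and (12) gives

$$vF(v)\ge(\kappa_2-1+\#H_2)z_2+(\#H_1+\kappa_1-1)z_1=(m-1)v .$$

Hence $z'\ge z_1+z_2\ge\zeta$, and all placeholders are light.

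*Step 3.* The inputs $H_1$, $r$ and $\zeta$ to Step 2 are nonrandom, so its output is independent of the output of Step 1. Condition on the latter. By (S1) for Step 2, the final estimates have as their conditional means the estimates from Step 1 on $L_1$, and the true sizes elsewhere. Conditional means of products of two distinct estimates factorize. Averaging over Step 1 proves (S1).

Each multiplier $\widehat y/\zeta$ has second moment at most $z'/\zeta$. For $i\in L_1$, the final second moment is therefore at most $x_i\zeta_rz'/\zeta\le x_iz'$. The other flows inherit (S2) from Step 2. Exactly $m$ estimates are nonzero.

Finally, the replacement reduces the total size of the light flows by $r\zeta-W_1$. The new slack is thus $\Phi'=\Phi_2+r\zeta-W_1\ge0$. If $\Phi_1\le4z_1$ and $\Phi_2\le4z_2$, then (12) gives $\Phi'\le4(z_1+z_2)\le4z'$. ∎

PROOF OF THEOREM 5: (i) Unbiasedness gives $\mathsf E[\widehat x_i(\widehat x_i-x_i)]=\mathsf{Var}(\widehat x_i)$, and the covariances vanish. Every nonzero multiplier used is at least $1$, so $\widehat x_i\ge x_i$ for each retained record.

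(ii) Apply Theorem 3(i) to $J\cap\{1,\dots,t\}$ at each arrival $t>m$. ∎

PROOF OF THEOREM 6: (i) Let $S=\sum_i\mathsf E[\widehat x_i^2]$. At most $m$ estimates are nonzero, so $(\sum_i\widehat x_i)^2\le m\sum_i\widehat x_i^2$. Taking expectations gives $n(n-1)+S\le mS$. Since $z_*(k)=n/k$, the hypothesis gives $S\le n^2/k$. Combining the two inequalities proves the claim.

(ii) The priorities are independent and unbounded. At any capacity below $n$, each flow therefore has positive probability of being discarded, and hence positive variance. The bound (2) for a single flow of size at least $z_*(m-1)$ is zero.

(iii) Here $z_*(m)=1$, so $\mathsf E[\widehat x_i^2]\le x_i$. By Cauchy–Schwarz,

$$\mathsf P[\widehat x_i\ne0]\ge x_i^2/\mathsf E[\widehat x_i^2]\ge x_i .$$

The sizes sum to $m$, so equality holds throughout. Thus every estimate lies in $\{0,1\}$, and exactly $m$ are nonzero. All unit flows are retained, and so is exactly one of flows $1$ and $2$. Hence $\widehat x_1-\widehat x_2=\pm1$ with mean zero. On the other hand, $z_*(m-1)=m/(m-1)$, which gives the stated value of (2). ∎

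PROOF OF THEOREM 7: Keep the heavy flows in a min-heap by size, and insert the new flow if it is large. Equation (4) is solved by removing flows in increasing order until the next one exceeds the solution. Each flow leaves this heap at most once. We can therefore handle the members of $D$ and the new flow individually, at total cost $O(n\log m)$.

It remains to handle the pool. Write $a_j$ for its current estimates. In either race, $1/\theta_j=\gamma+\alpha/a_j$ on the pool, with common constants $\alpha\ge0$ and $\gamma>0$. For a large flow, $(\alpha,\gamma)=(0,1)$. For a small flow, $(\alpha,\gamma)=((\Lambda-1)zB/\Lambda,\ 1/\Lambda)$. Setting $\xi(\rho)=\alpha\rho/(1+\gamma\rho)$, we have

$$\mathsf P[\rho_j>\rho]=\frac1{1+\gamma\rho}\cdot\frac{a_j}{a_j+\xi(\rho)}. \tag{13}$$

Give each pool record a key $g_j$, and keep the pool in an array-based min-heap by key. We maintain the following invariant: given the history of the estimates, the keys are independent, with $\mathsf P[g_j>v]=a_j/(a_j+v)$. A record joining the pool receives a fresh key with this distribution.

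By (13), we may generate $\rho_j$ as the minimum of two independent times. The first has survival function $(1+\gamma\rho)^{-1}$. The second is $\inf\{\rho:\xi(\rho)\ge g_j\}$, which may be infinite. Over the pool, the least of the first times has survival function $(1+\gamma\rho)^{-\kappa}$ and belongs to a uniformly random record. The least of the second times belongs to the top of the heap. Both are found in constant time. Comparing them with the individually drawn times determines $\rho^*$ and the record to discard.

Given this outcome, the only information about the key of a surviving pool record is that $g_j>\xi^*:=\xi(\rho^*)$. The surviving keys remain independent, and

$$\mathsf P[g_j-\xi^*>v\mid g_j>\xi^*]=\frac{a_j+\xi^*}{a_j+\xi^*+v}.$$

Consequently the updates

$$a_j\leftarrow(1+\gamma\rho^*)(a_j+\xi^*),\qquad g_j\leftarrow(1+\gamma\rho^*)(g_j-\xi^*)$$

apply the multiplier $1+\rho^*/\theta_j$ and restore the invariant. Both are increasing affine maps common to the whole pool. They preserve heap order and are performed by updating global coefficients. The pool total $A$ is maintained in the same way. Each flow enters and leaves the pool at most once, which gives the time bound.

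The races in Step 1 of a merge also have $1/\theta_j=\gamma+\alpha/a_j$, so the same structure applies. Step 2 makes at most $m$ insertions. After Step 3 we compute the $m$ estimates explicitly, draw fresh keys and rebuild the heaps. The total cost is $O(m\log m)$. ∎
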